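\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\arrL}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}

\begin{document}

\title{Efficient Minimum Local Distance Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum local distance estimator of Garg, Tenorio and Willcox recovers a density at a point from $m$ nearest-neighbor searches in disjoint subsets of equal size. They proved that its relative error is asymptotically normal with variance $1/m$ for twice differentiable univariate densities with regular tails, when $N^{2/3}\ll m\ll N^{4/5}$. We shrink a vanishing fraction of the subsets and obtain the same limit, with the same variance, for every dimension $d$, every smoothness $\beta$ and all $1\ll m\ll N^{2\beta/(2\beta+d)}$. No tail condition is needed. In the minimax sense, no procedure making $m$ searches can improve the constant or the range, even if its subsets overlap and are chosen sequentially. In the upper part of the range we also find the order of the second term of the minimax risk. Finally, we compute the exact minimax constant for subsets of equal size. It rises in steps as $m$ grows, so equal subsets are inefficient beyond an explicit threshold.
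\end{abstract}

\section{Introduction}

Distances to nearby observations have long been used to estimate densities. They are attractive for large or distributed samples, because a nearest-neighbor search in one block of data needs nothing from the other blocks. This paper asks how accurately a density can be estimated with a given number of such searches.

For a density on $\R^d$ with smoothness $\beta$, the best mean squared error (MSE) at a point from $N$ observations has order $N^{-2\beta/(2\beta+d)}$ \cite{stone}, and kernel estimators of high enough order attain it. The $k$-nearest-neighbor estimator \cite{lq} and its weighted versions \cite{biau} use the $k$ closest observations of the whole sample. Garg, Tenorio and Willcox \cite{gtw} proposed instead the minimum local distance (MLD) estimator, which splits the sample into $m$ subsets of size $s$ and inverts the average of the $m$ nearest-neighbor distances. Their main result \cite[Proposition 2.2(ii)]{gtw} gives, for the density value $\theta$,
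\begin{equation}\label{eq:clt}
\sqrt m\,(\wh\theta/\theta-1)\arrL N(0,1),
\end{equation}
with an MSE of order $1/m$. It assumes $d=1$, two derivatives, a tail condition on the third derivative of a quantile function, and $N^{2/3}\ll m\ll N^{4/5}$. The MSE thus approaches the order $N^{-4/5}$ without reaching it. The closest later work is that of Ryu and Kim \cite{rk}. They show that fixed-$k$ searches in equal subsets can be aggregated to attain minimax rates, up to logarithmic factors, in multivariate classification, regression and density estimation. Their optimality statements concern rates, and do not identify the smallest error possible with $m$ searches.

Our main idea is to make a few of the subsets much smaller than the rest. The nearest neighbor in a small subset lies farther away, so it displays the bias in magnified form. A small multiple of such distances then cancels the bias of the large subsets while adding almost no variance. We prove three results.
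\begin{itemize}
\item The limit \eqref{eq:clt} holds for all $d$ and $\beta$, with arbitrary tails, whenever $1\ll m\ll N^{2\beta/(2\beta+d)}$. At the upper end of this range the same construction attains the full-sample minimax rate, with no logarithmic factor.
\item Among all procedures that make $m$ searches, the minimax relative MSE is $(1+o(1))/m$ if and only if $m$ lies in this range. In the upper part of the range we determine the order of the $o(1)$ term.
\item For equal subsets the minimax constant is a sum of squares of orthogonal polynomials, and it can be arbitrarily large. In the plane it passes through the values $1,2,3,\dots$ as the subsets become smaller.
\end{itemize}

Several tools come from earlier work. Bias cancellation across scales goes back to \cite{ss} for kernels, and was used with subsampled nearest neighbors in regression by \cite{dem}. Estimating a bias at a coarser level, so as to keep the variance unchanged, is known for the Hill estimator \cite{cgp}. Our estimator for equal subsets adapts the regressions on spacings of \cite{beir,fh}. The lower bounds use the hazard form of Fisher information \cite{ej}, the van Trees inequality \cite{gl}, and convergence of local experiments \cite{vdv}. Related analyses are \cite{gol}, on second order minimax risk for distribution functions, and \cite{drees}, on minimax bounds for extremes.

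Section~\ref{sec:theory} defines the model and the estimators and states the theorems. Section~\ref{sec:algo} gives the procedure step by step, Section~\ref{sec:ex} evaluates the constants in examples, and Section~\ref{sec:disc} discusses what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\section{Theoretical framework}\label{sec:theory}

Let $X_1,\dots,X_N$ be iid with density $f$ on $\R^d$, and fix a point $x_*$. Put $Y_i=v_d|X_i-x_*|^d$, where $v_d$ is the volume of the unit ball. We write $g$, $G$ and $Q$ for the density, distribution function and quantile function of $Y_i$.

Fix $\kappa,\gamma,A>0$. Let $p$ be the largest integer with $\kappa p<\gamma$, and let $\kappa_0=\min\{\kappa,\gamma\}$. Fix $t_0\in(0,1/8]$ with $A(t_0^\gamma+\sum_{j=1}^p t_0^{\kappa j})\le1/4$. The class $\F$ consists of all $f$ for which there are $\theta>0$ and $a_1,\dots,a_p\in[-A,A]$ such that
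\begin{equation}\label{eq:class}
\Big|\frac{g(t/\theta)}{\theta}-1-\sum_{j=1}^p a_jt^{\kappa j}\Big|\le A\,t^\gamma
\qquad\text{for a.e. }t\in(0,t_0].
\end{equation}
The quantity to be estimated is $\theta$. The class is invariant under changes of scale and places no restriction on $f$ away from $x_*$. It covers the usual smoothness assumptions.

\begin{lemma}\label{lem:class}
In each case below, $f\in\F$ for suitable $A$ and $t_0$.
\begin{itemize}
\item[(i)] $f(x_*)>0$, and $f(x_*+y)$ equals a polynomial in $y$ up to $O(|y|^\beta)$ as $y\to0$. Here $\theta=f(x_*)$, $\kappa=2/d$ and $\gamma=\beta/d$.
\item[(ii)] $d=1$, such an expansion holds separately on each side of $x_*$, and the average $\theta$ of the two one-sided limits is positive. Here $\kappa=1$ and $\gamma=\beta$.
\end{itemize}
\end{lemma}

A \emph{search} takes a nonempty set $S\subset\{1,\dots,N\}$ and returns the index and the position of the observation in $S$ closest to $x_*$. A \emph{procedure with $m$ searches} chooses sets $S_1,\dots,S_m$ in turn and computes an estimate from the answers. Each set may depend on earlier answers and on independent randomization, and the sets may overlap. For example, every estimator based on the $m$ nearest neighbors of the whole sample is of this form. As in \cite{gtw}, we write $N=ms$ with integers $m=m_N$ and $s=s_N$. Define
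\[
R_N=\inf\ \sup_{f\in\F}\ \Ex\,(\wh\theta/\theta-1)^2,
\]
where the infimum is over all procedures with $m$ searches. Let $R_N^{\rm eq}$ be the same infimum when $S_1,\dots,S_m$ is a fixed partition into subsets of size $s$. Our results are expressed through
\begin{equation}\label{eq:keps}
k_N=N^{2\gamma/(2\gamma+1)},\qquad
\eps_N=\min\Big\{1,\ \big(m/s^{2\gamma}\big)^{\kappa_0/(2\gamma-\kappa_0)}\Big\}.
\end{equation}
Note that $m/s^{2\gamma}=(m/k_N)^{2\gamma+1}$, and that $k_N=N^{2\beta/(2\beta+d)}$ in both cases of Lemma~\ref{lem:class}.

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $N$ or on $f\in\F$. A limit holds \emph{uniformly} if it holds along every sequence $f_N\in\F$.

\subsection{Expansions of first order statistics}

By scale invariance it is enough to treat $\theta=1$. Set $z_0=t_0/2$. The expansion of $g$ passes to the quantile function with the same exponents.

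\begin{lemma}\label{lem:quant}
Let $f\in\F$ and $\theta=1$. Then $Q$ is Lipschitz on $[0,z_0]$, and a.e.\ on this interval $4/5\le Q'\le4/3$ and
\[
Q'(z)=\sum_{j=0}^pq_jz^{\kappa j}+O(z^\gamma),\qquad q_0=1,\quad q_j=O(1).
\]
For $j\ge1$ we have $q_j=-a_j+\Psi_j(q_1,\dots,q_{j-1})$, where the polynomial $\Psi_j$ depends only on $j$ and $\kappa$.
\end{lemma}

We insert this expansion in the integral formula for the mean of a minimum used in \cite{gtw}. The resulting coefficients are
\begin{equation}\label{eq:b}
b_j(s)=(s+1)\int_0^1z^{\kappa j}(1-z)^s\,dz=\frac{\Gamma(1+\kappa j)\,\Gamma(s+2)}{\Gamma(s+2+\kappa j)}.
\end{equation}
They satisfy $b_0(s)=1$ and $b_j(s)=\Gamma(1+\kappa j)\,s^{-\kappa j}(1+O(1/s))$. Without a tail condition the minimum need not have a mean, so we truncate it. The truncation is used only in the analysis.

\begin{lemma}\label{lem:mom}
Let $f\in\F$ and $\theta=1$. Put $V=\min_{i\le s}Y_i$ and $W=(s+1)\min\{V,Q(z_0)\}$. Then, for all $s\ge1$:
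\begin{itemize}
\item[(i)] $\Prob(W\ne(s+1)V)\le e^{-z_0s}$, and $\Ex W^a=O(1)$ for $a=-1/2$ and for each $a>0$;
\item[(ii)] $\Ex W=\sum_{j=0}^pq_jb_j(s)+O(s^{-\gamma})$;
\item[(iii)] $\Var\,W=1+O(s^{-\kappa_0}+s^{-1})$.
\end{itemize}
\end{lemma}

\subsection{Estimators and their optimality}

Suppose that $m\le k_N$. Fix $\eta\in(0,1)$ and choose a number $\eps$, depending on $N$, with
\begin{equation}\label{eq:eps}
\max\{\eps_N,\ m^{-\eta},\ 1/s\}\le\eps\le1.
\end{equation}
If $p\ge1$, put
\begin{equation}\label{eq:design}
m'=\lfloor\eps m/(2p)\rfloor,\qquad s'=\lfloor s\,\eps^{1/\kappa}/(2p)\rfloor .
\end{equation}
We use $m$ disjoint subsets, arranged in groups. For $l=1,\dots,p$, group $l$ has $m'$ subsets of size $s_l=ls'$. Group $0$ has the remaining $m_0\ge m/2$ subsets, of size $s_0=s$. Let $T_l$ be $s_l+1$ times the average, over the subsets in group $l$, of the smallest $Y_i$ in the subset. Let $w_0,\dots,w_p$ solve
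\begin{equation}\label{eq:w}
\sum_{l=0}^pw_l=1,\qquad\sum_{l=0}^pw_l\,b_j(s_l)=0\quad(1\le j\le p).
\end{equation}
The proof shows that this system has a unique solution when $m$ is large. Our estimator is
\begin{equation}\label{eq:est}
\wh q_N=\sum_{l=0}^pw_lT_l,\qquad\wh\theta_N=\frac1{\max\{\wh q_N,\ T_0/2\}}.
\end{equation}
When $p=0$ there is only group $0$, and $\wh\theta_N=1/T_0$ is the MLD estimator.

\begin{thm}\label{thm:main}
Let $m\to\infty$.
\begin{itemize}
\item[(i)] If $m\le k_N$ and \eqref{eq:eps} holds, then for all large $N$,
\[
\sup_{f\in\F}\ m\,\Ex\,(\wh\theta_N/\theta-1)^2\le1+C\eps .
\]
If $\eps\to0$, which can be arranged whenever $m=o(k_N)$, then $\wh\theta_N$ satisfies \eqref{eq:clt} uniformly.
\item[(ii)] We have $\liminf mR_N\ge1$ and $\liminf k_NR_N>0$. If $\eps_N\min\{m,s\}\to\infty$, then for all large $N$,
\[
mR_N\ge1+c\,\eps_N .
\]
\item[(iii)] Consequently $R_N\asymp1/m+1/k_N$, and
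\[
mR_N\to1\quad\text{if and only if}\quad m=o(k_N).
\]
If $m\le k_N$, $s\eps_N\to\infty$ and $\eps_N\ge m^{-\eta}$ for some fixed $\eta\in(0,1)$, then $mR_N-1\asymp\eps_N$.
\end{itemize}
\end{thm}

The setting of \cite{gtw} is $d=1$ and $\kappa=\gamma=2$, so that $p=0$. In that case (i) concerns the unmodified MLD estimator. It removes the tail condition and the requirement $m\gg N^{2/3}$, and it reaches the rate $N^{-4/5}$.

\subsubsection*{Subsets of equal size}

We now ask what can be done with the minima $V_1,\dots,V_m$ of the $Y_i$ over $m$ disjoint subsets of size $s$. Apply the Gram--Schmidt process to $1,y^\kappa,y^{2\kappa},\dots$ in $L^2((0,\infty),e^{-y}dy)$. This gives orthonormal functions $P_0=1,P_1,P_2,\dots$ with $P_j(y)=y^{\kappa j}/\nu_j+(\text{lower powers})$ and $\nu_j>0$. Set
\[
K_J=\sum_{j=0}^JP_j(0)^2 .
\]
The $P_j$ are orthogonal polynomials in $y^\kappa$, so their zeros are positive and $1=K_0<K_1<K_2<\cdots$.

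Let $\rho(\tau)$ be the minimax MSE for estimating $\mu\in[-\tau,\tau]$ from one $N(\mu,1)$ observation. We use the following standard facts \cite{cs,dlm}. The function $\rho$ is continuous on $[0,\infty]$ and positive for $\tau>0$, with $\rho(0)=0$ and $\rho(\infty)=1$. For finite $\tau$ there is a finitely supported prior on $[-\tau,\tau]$ with Bayes risk $\rho(\tau)$, and its Bayes rule is minimax. This rule is bounded and continuous.

To define an estimator, order the minima, put $V_{(0)}=0$, and for $1\le i\le m$ let
\[
y_i=\sum_{k=m-i+1}^m\frac1k,\qquad z_i=s(1-e^{-y_i/s}),\qquad D_i=s(m-i+1)\,e^{y_i/s}\,(V_{(i)}-V_{(i-1)}).
\]
Let $\wh q^{(J)}$ be the intercept in the least squares regression of $D_i$ on $1,z_i^\kappa,\dots,z_i^{\kappa J}$. With $T_0=(s+1)m^{-1}\sum_kV_k$, define $\wh\theta^{(J)}=1/\max\{\wh q^{(J)},T_0/2\}$.

\begin{thm}\label{thm:eq}
Let $m\to\infty$ and $m=o(k_N)$.
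\begin{itemize}
\item[(i)] If $0\le J\le p$ and $\sqrt m/s^{\kappa(J+1)}\to0$, then, uniformly,
\[
\sqrt m\,(\wh\theta^{(J)}/\theta-1)\arrL N(0,K_J),\qquad m\,\Ex\,(\wh\theta^{(J)}/\theta-1)^2\to K_J .
\]
\item[(ii)] The minimax risk for equal subsets satisfies
\begin{equation}\label{eq:stair}
mR_N^{\rm eq}=1+\sum_{j=1}^pP_j(0)^2\,\rho\Big(\frac{A\nu_j\sqrt m}{s^{\kappa j}}\Big)+o(1).
\end{equation}
\end{itemize}
\end{thm}

In particular, $\wh\theta^{(J)}$ is asymptotically minimax for equal subsets when $s^{\kappa J}\ll\sqrt m\ll s^{\kappa(J+1)}$, and then $R_N^{\rm eq}/R_N\to K_J$. Within the range of the theorem, equal subsets are asymptotically optimal if and only if $\sqrt m/s^{\kappa_0}\to0$.

\section{The estimator with unequal subsets}\label{sec:algo}

For first order efficiency the smoothness need not be known exactly. Suppose that $s\asymp N^\alpha$ with $\alpha\in(0,1)$. The estimate at $x_*$ is obtained as follows.
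\begin{enumerate}
\item Set $p=\lfloor(1-\alpha)/(2\alpha\kappa)\rfloor$ and $\eps=1/\log N$. Compute the sizes \eqref{eq:design} and the weights \eqref{eq:w}.
\item Split the sample into $m$ subsets of size $s$. For each $l=1,\dots,p$, take $m'$ of them and keep only their first $ls'$ observations.
\item In each subset, find the smallest value of $v_d|X_i-x_*|^d$.
\item Form $T_0,\dots,T_p$ and return \eqref{eq:est}.
\end{enumerate}
This one estimator satisfies \eqref{eq:clt} for every $\gamma>(1-\alpha)/(2\alpha)$, which is exactly the condition $m=o(k_N)$. To see this, note that a class with exponent $\gamma$ is contained in a class with any smaller exponent, after a change of $A$ and $t_0$. Now apply Theorem~\ref{thm:main}(i) with an exponent just above $(1-\alpha)/(2\alpha)$. The interval with endpoints $\wh\theta_N(1\pm z/\sqrt m)$ therefore has limiting coverage $\Prob(|N(0,1)|\le z)$, uniformly.

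The subsets and the weights do not depend on $x_*$. The $m$ searches can run in parallel, and each involves at most $s$ observations.

\section{Examples}\label{sec:ex}

We take $s\asymp N^\alpha$ and $m=o(k_N)$. The values below are exact: $K_J$ is the upper left entry of the inverse of the matrix $(\Gamma(1+\kappa(i+j)))_{0\le i,j\le J}$.

\begin{example}[Smooth densities on the line]
Here $\kappa=2$ and $\alpha>1/(2\beta+1)$. The moments $1,2,24,720,40320$ give the following limits.
\begin{center}
\begin{tabular}{c|ccc}
$\alpha$&$(1/5,1)$&$(1/9,1/5)$&$(1/13,1/9)$\\\hline
$\lim mR_N^{\rm eq}$&$1$&$6/5$&$195/149$\\
$\lim mR_N$&$1$&$1$&$1$
\end{tabular}
\end{center}
Thus no estimator that uses equal subsets can keep the constant $1$ below the threshold $\alpha=1/5$ of \cite{gtw}, however large $\beta$ is. For $\beta\ge2$ and $1/(2\beta+1)<\alpha<1/(\beta+2)$, Theorem~\ref{thm:main}(iii) gives
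\[
mR_N-1\asymp N^{-[(2\beta+1)\alpha-1]/(\beta-1)}.
\]
The Gaussian, Cauchy, exponential and beta densities are infinitely differentiable in the interior of their supports. At such points the estimator of Section~\ref{sec:algo} satisfies \eqref{eq:clt} for every $\alpha\in(0,1)$.
\end{example}

\begin{example}[The plane, and jumps on the line]
In both cases $\kappa=1$. Up to sign the $P_j$ are the Laguerre polynomials, so $P_j(0)^2=1$ and $\nu_j=j!$. Hence
\[
mR_N^{\rm eq}\to J+1\qquad\text{for}\qquad\frac1{2J+3}<\alpha<\frac1{2J+1}.
\]
Shrinking a vanishing fraction of the subsets therefore divides the minimax MSE by $J+1$. For $p=1$ we have $b_1(s)=1/(s+2)$, and the estimator is given by
\[
\wh q_N=\frac{(s+2)\,T_0-(s'+2)\,T_1}{s-s'} .
\]
\end{example}

\section{Discussion and generalizations}\label{sec:disc}

The variance $1/m$ found in \cite{gtw} is the smallest possible for $m$ searches. It remains attainable until $m$ reaches the order $k_N$, where the sample size itself becomes the constraint. The lower bounds use only densities with $\theta$ near $1$, so they do not depend on the unbounded range of scales in $\F$. The dimension enters only through $\kappa$ and $\gamma$. The upper bounds thus hold in any metric space in which a known increasing function of the distance to $x_*$ has a density satisfying \eqref{eq:class}.

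Some questions remain. When $m$ is of order $k_N$ or larger, we have found the order of $R_N$ but not its constant. The two bounds on $mR_N-1$ have been matched only under the conditions of Theorem~\ref{thm:main}(iii), and attaining that order uses the value of $\gamma$. We have not studied a data-driven choice of $\alpha$ or the behavior of the estimators in finite samples.

\begin{thebibliography}{99}\small
\bibitem{beir} J. Beirlant, G. Dierckx, Y. Goegebeur and G. Matthys (1999). Tail index estimation and an exponential regression model. \emph{Extremes} 2, 177--200.
\bibitem{biau} G. Biau, F. Chazal, D. Cohen-Steiner, L. Devroye and C. Rodr\'iguez (2011). A weighted $k$-nearest neighbor density estimate for geometric inference. \emph{Electron. J. Stat.} 5, 204--237.
\bibitem{cgp} F. Caeiro, M. I. Gomes and D. Pestana (2005). Direct reduction of bias of the classical Hill estimator. \emph{REVSTAT} 3, 113--136.
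\bibitem{cs} G. Casella and W. E. Strawderman (1981). Estimating a bounded normal mean. \emph{Ann. Statist.} 9, 870--878.
\bibitem{dem} E. Demirkaya, Y. Fan, L. Gao, J. Lv, P. Vossler and J. Wang. Optimal nonparametric inference with two-scale distributional nearest neighbors. arXiv:1808.08469.
\bibitem{dlm} D. L. Donoho, R. C. Liu and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1416--1437.
\bibitem{drees} H. Drees (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.
\bibitem{ej} B. Efron and I. M. Johnstone (1990). Fisher's information in terms of the hazard rate. \emph{Ann. Statist.} 18, 38--62.
\bibitem{fh} A. Feuerverger and P. Hall (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. \emph{Ann. Statist.} 27, 760--781.
\bibitem{gtw} V. V. Garg, L. Tenorio and K. Willcox (2014). Minimum local distance density estimation. arXiv:1412.2851.
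\bibitem{gl} R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem{gol} G. K. Golubev and B. Y. Levit (1996). On the second order minimax estimation of distribution functions. \emph{Math. Methods Statist.} 5, 1--31.
\bibitem{lq} D. O. Loftsgaarden and C. P. Quesenberry (1965). A nonparametric estimate of a multivariate density function. \emph{Ann. Math. Statist.} 36, 1049--1051.
\bibitem{rk} J. J. Ryu and Y.-H. Kim. Minimax optimal algorithms with fixed-$k$-nearest neighbors. arXiv:2202.02464, revised version.
\bibitem{ss} W. R. Schucany and J. P. Sommers (1977). Improvement of kernel type density estimators. \emph{J. Amer. Statist. Assoc.} 72, 420--423.
\bibitem{stone} C. J. Stone (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1348--1360.
\bibitem{vdv} A. W. van der Vaart (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
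\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

All our estimators are scale equivariant, so we take $\theta=1$ in the proofs of upper bounds. An event is called \emph{negligible} if its probability is $O(m^{-a})$ for every $a>0$. For independent centered variables $\zeta_k$ and $a\ge2$, we use the Marcinkiewicz--Zygmund inequality in the form
\begin{equation}\label{eq:mz}
\Big\|\sum\zeta_k\Big\|_a\le C_a\Big(\sum\|\zeta_k\|_a^2\Big)^{1/2}.
\end{equation}
In lower bounds we specify $g$ and take the radial density $f(x)=g(v_d|x-x_*|^d)$. The directions of the $X_i-x_*$ are then uniform and independent of the $Y_i$.

\pf{Lemma \ref{lem:class}}
In polar coordinates, $g(t)$ is the mean of $f$ over the sphere of radius $(t/v_d)^{1/d}$ about $x_*$. Homogeneous polynomials of odd degree have mean zero, and those of degree $2j$ contribute multiples of $t^{2j/d}$. In case (ii), $g(t)=[f(x_*+t/2)+f(x_*-t/2)]/2$. In both cases $g(t)-\theta$ is a linear combination of $t^\kappa,\dots,t^{\kappa p}$ up to $O(t^\gamma)$. Take $A$ large and then $t_0$ small. $\square$

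\pf{Lemma \ref{lem:quant}}
We have $3/4\le g\le5/4$ a.e.\ on $(0,t_0]$, so $G(t_0)>z_0$. Hence $Q$ is bi-Lipschitz on $[0,z_0]$, with $Q(0)=0$ and $Q'=1/g(Q)$ a.e. Put
\[
a(v)=1+\sum_{j=1}^pa_jv^j,\qquad\Phi(v)=v\Big(1+\sum_{j=1}^p\frac{a_jv^j}{1+\kappa j}\Big)^\kappa .
\]
For $t=Q(z)\asymp z$, integrating \eqref{eq:class} gives $z^\kappa=\Phi(t^\kappa)+O(z^{\kappa+\gamma})$. Since $\Phi'(0)=1$ and the $a_j$ are bounded, $\Phi$ has a smooth inverse on a fixed neighborhood of zero, with uniformly bounded derivatives of each order. For small $z$ it follows that $t^\kappa=\Phi^{-1}(z^\kappa)+O(z^{\kappa+\gamma})$, and so
\[
Q'(z)=1/a(\Phi^{-1}(z^\kappa))+O(z^\gamma).
\]
Expand $1/(a\circ\Phi^{-1})$ to degree $p$ and use $\kappa(p+1)\ge\gamma$. For $z$ bounded away from zero the expansion is trivial, because all its terms are bounded.

The coefficient of $v^j$ in $\Phi$, and hence in $\Phi^{-1}$, is a polynomial in $a_1,\dots,a_{j-1}$, equal to $1$ for $j=1$. Therefore $q_j+a_j$ is a polynomial in $a_1,\dots,a_{j-1}$. By induction it is also a polynomial in $q_1,\dots,q_{j-1}$. $\square$

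\pf{Lemma \ref{lem:mom}}
Write $V=Q(U)$, where $U$ is the minimum of $s$ uniform variables, so that $W=(s+1)Q(\min\{U,z_0\})$. We have
\[
\Prob(U>z_0)\le e^{-z_0s},\qquad\Prob((s+1)U>y)\le e^{-y/2},\qquad\Prob((s+1)U\le y)\le y .
\]
Since $Q(z)\asymp z$ on $[0,z_0]$, part (i) follows. For (ii), insert Lemma~\ref{lem:quant} in
$\Ex W=(s+1)\int_0^{z_0}Q'(z)(1-z)^s\,dz$. The remainder contributes $O(s^{-\gamma})$, and extending the other integrals to $[0,1]$ costs $O(e^{-z_0s})$. For (iii), note that $|Q(\min\{z,z_0\})-z|\le Cz^{1+\kappa_0}$ on $[0,1]$. Thus $\|W-(s+1)U\|_2\le Cs^{-\kappa_0}$, while $\Var[(s+1)U]=s/(s+2)$. $\square$

\medskip
The next lemma is the reason why no tail condition is needed.

\begin{lemma}\label{lem:inv}
Let $\theta=1$, $m\to\infty$ and $m\le s^{2\gamma}$. Let $T_0$ be $s+1$ times the average of $m_0\in[m/2,m]$ independent minima over subsets of size $s$. Then $T_0\to1$ in probability. Suppose that $\{|\wh q-1|>1/4\}$ is negligible, and put $\wh\theta=1/\max\{\wh q,T_0/2\}$. Then $\{\wh\theta\ne1/\wh q\}$ is negligible, and $\Ex[(\wh\theta-1)^2I_B]=O(m^{-2})$ for every negligible event $B$.
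\end{lemma}

\pf{Lemma \ref{lem:inv}}
Let $\overline W$ be the average of the corresponding truncated variables of Lemma~\ref{lem:mom}. Then $T_0\ge\overline W$. Equality fails with probability at most $me^{-z_0s}$, which is negligible because $s\ge m^{1/(2\gamma)}$. Also $\Ex\overline W\to1$, and $\|\overline W-\Ex\overline W\|_a=O(m^{-1/2})$ by \eqref{eq:mz}. Hence $T_0\to1$ in probability and $\{T_0>3/2\}$ is negligible. It follows that $\{\wh\theta\neq1/\wh q\}$ is negligible. For $m_0\ge8$, the arithmetic--geometric mean and Jensen inequalities give
\[
\Ex\overline W^{\,-4}\le(\Ex W^{-4/m_0})^{m_0}\le(\Ex W^{-1/2})^8=O(1).
\]
Since $0<\wh\theta\le2/\overline W$, the last claim follows from the Cauchy--Schwarz inequality. $\square$

\pf{Theorem \ref{thm:main}(i)}
The inequality $\eps\ge\eps_N$ says that $m/s^{2\gamma}\le\eps^{2\gamma/\kappa_0-1}$. Together with \eqref{eq:eps} and $2\gamma/\kappa_0-1\ge1$, this gives
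\begin{equation}\label{eq:key}
(s\eps^{1/\kappa_0})^{2\gamma}\ge\eps m\ge m^{1-\eta},\qquad s^{-\kappa_0}\le\eps,\qquad s^{-2\gamma}\le\eps/m .
\end{equation}
Suppose that $p\ge1$, so that $\kappa_0=\kappa$. (When $p=0$, omit all terms involving $m'$ and $s'$.) By \eqref{eq:key}, both $m'$ and $s'$ grow at least like a power of $m$, with $m'\asymp\eps m$ and $(s')^{-\gamma}=O((\eps m)^{-1/2})$.

Multiply the equation in \eqref{eq:w} that contains $b_j$ by $(s')^{\kappa j}/\Gamma(1+\kappa j)$. The matrix of the system then has entries $x_l^j(1+O(1/s'))$, $0\le j,l\le p$, where
\[
x_0=(s'/s)^\kappa\le\eps(2p)^{-\kappa},\qquad x_l=l^{-\kappa}\quad(1\le l\le p).
\]
These nodes lie in $[0,1]$ and are uniformly separated. The matrix is thus a vanishing perturbation of a Vandermonde matrix with bounded inverse, and it has a bounded inverse for large $m$. The vector $(1,0,\dots,0)$ solves the rescaled system up to an error $O(x_0)$. Therefore
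\[
w_0=1+O(\eps),\qquad w_l=O(\eps)\quad(1\le l\le p).
\]

Let $1+\Delta$ be the value of $\wh q_N$ when every scaled minimum is replaced by its truncation from Lemma~\ref{lem:mom}. The event $\{\wh q_N\ne1+\Delta\}$ is negligible by Lemma~\ref{lem:mom}(i). Parts (ii) and (iii) of that lemma, with \eqref{eq:w} and \eqref{eq:key}, give
\begin{align*}
\Ex\Delta&=O\big(s^{-\gamma}+\eps(s')^{-\gamma}\big)=O\big(\sqrt{\eps/m}\big),\\
\Var\,\Delta&=\frac{w_0^2(1+O(\eps))}{m_0}+O\Big(\frac{\eps^2}{m'}\Big)=\frac{1+O(\eps)}m .
\end{align*}
Moreover, $\Delta-\Ex\Delta$ is a linear combination of $m$ independent centered variables with bounded moments. Its coefficients $w_0/m_0$ and $w_l/m'$ are all $O(1/m)$. Hence $\|\Delta\|_a=O(m^{-1/2})$ for each $a$, and
\[
\Ex\Delta^3=\Ex(\Delta-\Ex\Delta)^3+3\,\Ex\Delta\,\Var\,\Delta+(\Ex\Delta)^3=O(m^{-2}+\eps^{1/2}m^{-3/2})=O(\eps/m),
\]
because $\eps\ge1/m$. The event $\{|\Delta|>1/4\}$ is negligible, so Lemma~\ref{lem:inv} applies. Outside a negligible event,
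\[
(\wh\theta_N-1)^2=\frac{\Delta^2}{(1+\Delta)^2}=\Delta^2-2\Delta^3+O(\Delta^4).
\]
That event contributes $O(m^{-2})$ to the expectations of $(\wh\theta_N-1)^2$, $\Delta^2$ and $|\Delta|^3$. We conclude that $m\,\Ex(\wh\theta_N-1)^2=1+O(\eps)$. If $\eps\to0$, Lyapunov's theorem gives $\sqrt m\,\Delta\arrL N(0,1)$ along every sequence in $\F$, and \eqref{eq:clt} follows. $\square$

\medskip
For the lower bound we compute the information collected by an arbitrary sequence of searches.

\begin{lemma}\label{lem:info}
Let the $Y_i$ have hazard rate $h_\theta=g_\theta/(1-G_\theta)$, bounded away from $0$ and $\infty$ and continuously differentiable in $\theta$, and let $f$ be radial. Suppose that $\varphi=\theta\,\partial_\theta\log h_\theta$ is bounded and vanishes outside a fixed bounded interval. For any procedure with $m$ searches, let $\mathcal I(\theta)$ be the Fisher information in the answers, the randomization and all the directions. Then
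\[
\theta^2\mathcal I(\theta)=\Ex_\theta\sum_{i\in\mathcal D}\varphi(Y_i)^2,
\]
where $\mathcal D$ is the set of distinct indices returned.
\end{lemma}

\pf{Lemma \ref{lem:info}}
Condition on the randomization and the directions, whose law is free of $\theta$. Ties among the $Y_i$ have probability zero. Consider search $k$, and let $\mathcal D'$ be the set of indices returned earlier. For $i\notin\mathcal D'$, let $\ell_i$ be the largest $Y$-value returned by an earlier search whose set contained $i$, or $0$ if there is none. By induction on the searches, another sample produces the same earlier answers exactly when it agrees on $\mathcal D'$ and has $Y_i>\ell_i$ for all $i\notin\mathcal D'$. Given the past, these $Y_i$ are therefore independent, with hazard rates $h_\theta(t)I_{t>\ell_i}$.

Let $v=\min\{Y_i:i\in S_k\cap\mathcal D'\}$, with $\min\emptyset=\infty$. Put
\[
n(t)=\#\{i\in S_k\setminus\mathcal D':\ell_i<t\},\qquad\Lambda(t)=\int_0^tnh_\theta,\qquad B(t)=\int_0^tnh_\theta\varphi .
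\]
The search returns a given new index $i$ with value $t\in(\ell_i,v)$ with conditional density $h_\theta(t)e^{-\Lambda(t)}$. It returns the old observation with probability $e^{-\Lambda(v)}$. The conditional score, multiplied by $\theta$, is $\varphi(t)-B(t)$ in the first case and $-B(v)$ in the second. Now
\[
(Be^{-\Lambda})'=(\varphi-B)\,nh_\theta e^{-\Lambda},\qquad(B^2e^{-\Lambda})'=(2\varphi B-B^2)\,nh_\theta e^{-\Lambda}.
\]
The first identity shows that this variable has conditional mean zero. By the second, its conditional second moment is
\[
\int_0^v(\varphi-B)^2nh_\theta e^{-\Lambda}+B(v)^2e^{-\Lambda(v)}=\int_0^v\varphi^2nh_\theta e^{-\Lambda}.
\]
The right side is the conditional expectation of $\varphi^2$ at the returned value, restricted to the event that the index is new. The total score is the sum of these $m$ martingale differences, so their second moments add. $\square$

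\pf{Theorem \ref{thm:main}(ii)}
Let $0<H\le1/16$ and $u(t)=(1-(t/H)^{\kappa_0})_+$. For $|\theta-1|\le1/2$, define $g_\theta=1+(\theta-1)u$ on $[0,1/4]$, and continue it with hazard rate $1$ on $(1/4,\infty)$. If $p=0$, then $|g_\theta(t)-\theta|\le|\theta-1|(t/H)^\gamma$ on $[0,1/4]$. If $p\ge1$, then on the same interval
\[
\big|g_\theta(t)-\theta+(\theta-1)(t/H)^\kappa\big|=|\theta-1|\,\big((t/H)^\kappa-1\big)_+\le|\theta-1|(t/H)^\gamma .
\]
Since $t_0/\theta\le1/4$, condition \eqref{eq:class} holds whenever $|\theta-1|\le\delta=c_0H^\gamma$, for a small constant $c_0$ not depending on $H$.

On $[0,1/4]$ we have $1/2\le g_\theta\le3/2$ and $G_\theta\le3/8$, and the function $\varphi$ of Lemma~\ref{lem:info} is
\[
\varphi(t)=\frac{\theta u(t)}{g_\theta(t)}+\frac{\theta\int_0^tu}{1-G_\theta(t)}=1-\frac{1-u(t)}{g_\theta(t)}+\frac{\theta\int_0^tu}{1-G_\theta(t)} .
\]
It vanishes for $t>1/4$. Hence $\varphi\ge0$, and
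\begin{equation}\label{eq:phi}
\varphi(t)\le1-\tfrac12(t/H)^{\kappa_0}+4t\quad(t\le H),\qquad\varphi(t)\le4H\quad(t>H).
\end{equation}

Give $\theta$ the prior density $\varpi(\theta)=\delta^{-1}\cos^2(\pi(\theta-1)/(2\delta))$ on $[1-\delta,1+\delta]$, whose Fisher information is $\pi^2/\delta^2$. Let $L_\theta$ be the likelihood of the data in Lemma~\ref{lem:info}. Its score is bounded for each $N$. For any estimator with finite Bayes risk, integration by parts in $\theta$ gives
\[
\Ex\big[(\wh\theta/\theta-1)\,\theta\,\partial_\theta\log(\varpi L_\theta)\big]=1
\]
under the joint law. The score has mean zero given $\theta$, so the Cauchy--Schwarz inequality yields the van Trees bound
\begin{equation}\label{eq:vt}
\sup_{f\in\F}\Ex(\wh\theta/\theta-1)^2\ge\Big(\sup_{|\theta-1|\le\delta}\theta^2\mathcal I(\theta)+CH^{-2\gamma}\Big)^{-1}.
\end{equation}
We apply it with three choices of $H$. In each case the bound on $\mathcal I$ holds for every procedure.

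First, $|\mathcal D|\le m$ and \eqref{eq:phi} give $\theta^2\mathcal I\le m(1+4H)^2$. Fix $H$, let $m\to\infty$, and then let $H\to0$. This gives $\liminf mR_N\ge1$.

Second, $\theta^2\mathcal I\le N\,\Ex\varphi(Y_1)^2\le CNH$. The choice $H=N^{-1/(2\gamma+1)}$ gives $R_N\ge c/k_N$.

Third, suppose that $\eps_N\min\{m,s\}\to\infty$. For a constant $c_1\in(0,1/4]$ to be chosen, put
\[
\omega=c_1\eps_N,\qquad t_1=1/(8s),\qquad H=t_1(4\omega)^{-1/\kappa_0}\ge t_1 .
\]
The quantity $s^{\kappa_0}\eps_N$ equals $(m\eps_N)^{\kappa_0/(2\gamma)}$ if $\eps_N<1$, and $s^{\kappa_0}$ otherwise. It tends to infinity, so $H\to0$. Also $4t_1\le\omega$ for large $N$. The inequality $4t\le\frac14(t/H)^{\kappa_0}$ then holds at $t=t_1$ and at $t=H$. It holds between them as well, because the ratio of its two sides is monotone. By \eqref{eq:phi}, $\varphi\le1-\omega$ on $[t_1,\infty)$ and $\varphi\le1+\omega$ on $[0,t_1)$. Thus
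\[
\varphi(t)^2\le(1-\omega)^2+4\omega I_{t<t_1}.
\]
The expected number of $Y_i$ below $t_1$ in the entire sample is at most $3Nt_1/2\le m/4$. Lemma~\ref{lem:info} gives
\[
\theta^2\mathcal I\le m\,[(1-\omega)^2+\omega]\le m(1-\omega/2).
\]
By \eqref{eq:keps}, $m/s^{2\gamma}\ge\eps_N^{2\gamma/\kappa_0-1}$, and therefore
\[
H^{-2\gamma}/m=(8s)^{2\gamma}(4\omega)^{2\gamma/\kappa_0}/m\le C\,c_1^{2\gamma/\kappa_0-1}\,\omega
\]
with $C$ independent of $c_1$. For small $c_1$, \eqref{eq:vt} now gives $mR_N\ge(1-\omega/4)^{-1}\ge1+\omega/4$. $\square$

\pf{Theorem \ref{thm:main}(iii)}
Part (ii) gives $R_N\ge c(1/m+1/k_N)$. For $m\le k_N$ the matching upper bound is (i). For $m>k_N$, apply (i) with $\eps=1$ to a subsample of size $\tilde m\tilde s$, where $\tilde s=\lfloor N^{1/(2\gamma+1)}\rfloor$ and $\tilde m=\lfloor\tilde s^{2\gamma}\rfloor$. Here $\tilde m\le m$ and $\tilde m\asymp k_N$.

If $m=o(k_N)$, then (i) and (ii) give $mR_N\to1$. Otherwise there is a subsequence on which $\eps_N$ is bounded away from zero and $s$ either tends to infinity or stays bounded. In the first case $\liminf mR_N>1$ along it, by (ii). In the second case $mR_N\ge cm/k_N\to\infty$. The last assertion follows from (ii) and from (i) with $\eps=\eps_N$. $\square$

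\pf{Theorem \ref{thm:eq}(i)}
Put $\gamma_J=\min\{\kappa(J+1),\gamma\}$, so that $\sqrt m\,s^{-\gamma_J}\to0$. Write $V_k=Q(1-e^{-E_k/s})$ with iid standard exponential $E_k$, and set $E_{(0)}=0$. By R\'enyi's representation, the variables $\xi_i=(m-i+1)(E_{(i)}-E_{(i-1)})$ are iid standard exponential, and $\Ex E_{(i)}=y_i$. Since $m\le s^{2\gamma}$ eventually, we have $y_m/s\to0$, and the complement of $\Omega=\{E_{(m)}\le z_0s\}$ is negligible. On $\Omega$,
\begin{equation}\label{eq:D}
D_i=(m-i+1)\int_{E_{(i-1)}}^{E_{(i)}}Q'(1-e^{-y/s})\,e^{(y_i-y)/s}\,dy .
\end{equation}

Let $\psi(y)=\sum_{j=0}^Jq_j(1-e^{-y/s})^{\kappa j}$. The map $v\mapsto(1-\exp(-v^{1/\kappa}))^\kappa$ has a bounded derivative on $(0,1]$. By Lemma~\ref{lem:quant}, the integrand in \eqref{eq:D} therefore differs from $\psi(y_i)$ by at most
\begin{equation}\label{eq:diff}
C\big[(y/s)^{\gamma_J}+|y-y_i|/s+s^{-\kappa}|y^\kappa-y_i^\kappa|\big].
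\end{equation}
Let $\Delta_i=\max\{|E_{(i)}-y_i|,|E_{(i-1)}-y_i|\}/y_i$. We have $\sum_{k=m-i+1}^mk^{-2}\le y_i/(m-i+1)$ and $y_i\ge i/m$. Applying \eqref{eq:mz} to $E_{(i)}-y_i$, and using $E_{(i)}-E_{(i-1)}=\xi_i/(m-i+1)$, we obtain
\[
\|\Delta_i\|_a\le C_ar_i,\qquad r_i=\Big(\frac m{i(m-i+1)}\Big)^{1/2}\le1 .
\]
On the range of integration, \eqref{eq:diff} is at most $C(1+y_i)^C(1+\Delta_i)^C(s^{-\gamma_J}+s^{-\min\{\kappa,1\}}\Delta_i)$. H\"older's inequality now gives
\begin{equation}\label{eq:Derr}
\big\|(D_i-\psi(y_i)\xi_i)I_\Omega\big\|_a\le C_a(1+y_i)^C\big(s^{-\gamma_J}+s^{-\min\{\kappa,1\}}r_i\big).
\end{equation}

For $v\in(0,1)$ and $i=\lceil mv\rceil$, we have $z_i\to-\log(1-v)$ and
\[
z_i\le y_i\le1-\log(1-v),\qquad r_i\le[mv(1-v)]^{-1/2}.
\]
Integrating in $v$ shows that, for each fixed $b>0$,
\begin{equation}\label{eq:sums}
\frac1m\sum_i(1+y_i)^b=O(1),\qquad\frac1m\sum_i(1+y_i)^br_i=O(m^{-1/2}).
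\end{equation}
Let $\mathbf P=(P_0,\dots,P_J)^\top$. By dominated convergence, $M=m^{-1}\sum_i\mathbf P(z_i)\mathbf P(z_i)^\top$ tends to the identity matrix.

Define $\mathbf c$ by $\mathbf c^\top\mathbf P(z)=\sum_{j=0}^Jq_js^{-\kappa j}z^{\kappa j}$. Then $\mathbf c^\top\mathbf P(z_i)=\psi(y_i)$ and $\mathbf c^\top\mathbf P(0)=1$. Let $\wh{\mathbf c}$ be the least squares coefficients of $D_i$ on $\mathbf P(z_i)$, so that $\wh q^{(J)}=\wh{\mathbf c}^\top\mathbf P(0)$. By \eqref{eq:Derr} and \eqref{eq:sums},
\[
\sqrt m\,(\wh{\mathbf c}-\mathbf c)=M^{-1}\frac1{\sqrt m}\sum_i\mathbf P(z_i)\psi(y_i)(\xi_i-1)+\mathbf e,
\]
where $\|\mathbf eI_\Omega\|_a=O(\sqrt m\,s^{-\gamma_J}+s^{-\min\{\kappa,1\}})\to0$. Also $\max_i|\psi(y_i)-1|\to0$. Lyapunov's theorem and \eqref{eq:sums} give
\begin{equation}\label{eq:joint}
\sqrt m\,(\wh{\mathbf c}-\mathbf c)\arrL Z=(Z_0,\dots,Z_J)^\top,
\end{equation}
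with independent standard normal $Z_j$. By \eqref{eq:mz}, the left side multiplied by $I_\Omega$ is bounded in every $L^a$.

Thus $\sqrt m(\wh q^{(J)}-1)\arrL N(0,K_J)$, and Lemma~\ref{lem:inv} applies. Outside a negligible event, $\wh\theta^{(J)}=1/\wh q^{(J)}$ and $|\wh\theta^{(J)}-1|\le\frac43|\wh q^{(J)}-1|$. The delta method and uniform integrability give both assertions. $\square$

\pf{Theorem \ref{thm:eq}(ii)}
It suffices to consider subsequences on which $\sqrt m\,s^{-\kappa j}\to\lambda_j\in[0,\infty]$ for $0\le j\le p$. Let $J$ be the largest index with $\lambda_J>0$, and put $\tau=A\nu_J\lambda_J$. We have $\lambda_0=\infty$, and $\lambda_j=\infty$ for $j<J$ because $s\to\infty$. The right side of \eqref{eq:stair} therefore converges to
\[
K=\sum_{j<J}P_j(0)^2+P_J(0)^2\rho(\tau).
\]

\emph{Upper bound.} If $\tau=\infty$, use part (i). Suppose that $\tau<\infty$, so that $J\ge1$, and keep the notation of the preceding proof. For $1\le j<J$, let $\tilde q_j$ be $s^{\kappa j}/T_0$ times the coefficient of $z^{\kappa j}$ in $\wh{\mathbf c}^\top\mathbf P(z)$. By \eqref{eq:joint} and $\lambda_j=\infty$, we have $\tilde q_j-q_j\to0$ in probability. Let $\wh\Psi$ be $\Psi_J(\tilde q_1,\dots,\tilde q_{J-1})$, projected onto a fixed compact interval containing all possible values of $q_J+a_J$. By Lemma~\ref{lem:quant}, $\wh\Psi-q_J-a_J\to0$ in probability. Let $\phi$ be the minimax rule for a normal mean in $[-\tau,\tau]$, and define
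\[
\Xi=\sqrt m\,\Big(\frac{\wh{\mathbf c}_J}{T_0}-\frac{\nu_J\wh\Psi}{s^{\kappa J}}\Big),\qquad
\check q=\wh q^{(J)}-\frac{T_0P_J(0)}{\sqrt m}\,\big(\Xi-\phi(\Xi)\big).
\]
The estimator $\check\theta=1/\max\{\check q,T_0/2\}$ is scale equivariant.

Take any sequence in $\F$, and pass to a subsequence on which $-\nu_J\lambda_Ja_J\to\mu\in[-\tau,\tau]$. Since $\mathbf c_J=\nu_Jq_Js^{-\kappa J}$ and $T_0\to1$ in probability, $\Xi\arrL Z_J+\mu$ jointly with \eqref{eq:joint}. Hence
\[
\sqrt m\,(\check q-1)\arrL\sum_{j<J}P_j(0)Z_j+P_J(0)\big(\phi(Z_J+\mu)-\mu\big).
\]
The limit has second moment at most $K$. The variables $T_0I_\Omega$ and $T_0\Xi I_\Omega$ are bounded in every $L^a$, and so is $\sqrt m(\check q-1)I_\Omega$. Lemma~\ref{lem:inv} and uniform integrability give $\limsup m\,\Ex(\check\theta-1)^2\le K$. Thus $\limsup mR_N^{\rm eq}\le K$.

\emph{Lower bound.} For $\mu\in\R^{J+1}$ with $|\mu_J|<\tau$, put $u_\mu=\mu^\top\mathbf P$ and $U_\mu(y)=\int_0^yu_\mu$. Constants below may depend on $\mu$. Choose $t_*\in(t_0,1/4]$ with $A\sum_{j=1}^pt_*^{\kappa j}<1/2$. Define
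\[
g_\mu(t)=1+m^{-1/2}u_\mu(st)\qquad(0\le t\le t_*),
\]
and continue it with hazard rate $1$. Then $\theta=1+m^{-1/2}u_\mu(0)\to1$. The coefficient of $t^{\kappa j}$ in $g_\mu-1$ tends to zero for $j<J$. For $j=J$ it tends to $\mu_J/(\nu_J\lambda_J)$, which is less than $A$ in absolute value. So for large $N$, $g_\mu$ satisfies \eqref{eq:class} and lies between $1/2$ and $3/2$ on $[0,t_*]$. The returned indices and directions are independent of the $V_k$ and have a law free of $\mu$, so only the $V_k$ matter.

The density $\ell_\mu$ of $sV_k$ is positive on $(0,\infty)$, and its mass beyond $st_*$ is at most $e^{-cs}=o(1/m)$. For $y\le st_*$,
\[
\ell_\mu(y)=\big(1+m^{-1/2}u_\mu(y)\big)\Big(1-\frac{y+m^{-1/2}U_\mu(y)}s\Big)^{s-1}.
\]
For such $y$ and $0\le a\le1$, we have $\ell_{a\mu}(y)\le Ce^{-cy}$ and
\[
\sqrt m\,\partial_a\log\ell_{a\mu}(y)=\frac{u_\mu(y)}{g_{a\mu}(y/s)}-\frac{s-1}s\,\frac{U_\mu(y)}{1-G_{a\mu}(y/s)}.
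\]
This is bounded by $C(1+y)^C$. For fixed $y$ it tends to $u_\mu(y)-U_\mu(y)$, while $\ell_{a\mu}(y)\to e^{-y}$. Integrating in $a$ and using dominated convergence, we obtain
\[
2\sqrt m\,\big(\sqrt{\ell_\mu}-\sqrt{\ell_0}\big)\to(u_\mu-U_\mu)\,e^{-y/2}\qquad\text{pointwise and in }L^2(0,\infty).
\]
Since $(U_\mu^2e^{-y})'$ integrates to zero, the limit has squared norm $\int u_\mu^2e^{-y}dy=|\mu|^2$.

We now follow the usual proof of local asymptotic normality \cite[Theorem 7.2]{vdv}. Under $g_0$, put $\zeta_k=2\sqrt m\,(\sqrt{\ell_\mu/\ell_0}\,(sV_k)-1)$. These variables converge in law to $(u_\mu-U_\mu)(E_1)$, and $\Ex\zeta_k^2\to|\mu|^2$. Their squares are therefore uniformly integrable. Moreover $\sqrt m\,\Ex\zeta_k=-\Ex\zeta_k^2/4$. A Taylor expansion of the log-likelihood ratio gives
\[
\log L_\mu=2\sum_k\log\Big(1+\frac{\zeta_k}{2\sqrt m}\Big)=\frac1{\sqrt m}\sum_k(\zeta_k-\Ex\zeta_k)-\frac{|\mu|^2}2+o_P(1).
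\]
By Lindeberg's theorem and polarization, $L_\mu\arrL\exp(\mu^\top Z-|\mu|^2/2)$, jointly for finitely many $\mu$. These limits are the likelihood ratios for one observation of $Z+\mu$.

The loss is
\[
m(\wh\theta/\theta-1)^2=\theta^{-2}\big(\sqrt m(\wh\theta-1)-u_\mu(0)\big)^2,
\]
with $\theta\to1$. For a finitely supported prior $\Pi$, the Bayes risk for estimating $u_\mu(0)$ is
\[
\Ex_0\min_{b\in\R}\sum_\mu\Pi(\mu)\,L_\mu\,(b-u_\mu(0))^2 .
\]
The minimum is a nonnegative continuous function of the $L_\mu$. By the portmanteau theorem, $\liminf mR_N^{\rm eq}$ is at least the Bayes risk for estimating $\sum_jP_j(0)\mu_j$ from $Z+\mu$. Take $\Pi$ to be the product of least favorable priors on finite intervals $[-\tau_j,\tau_j]$, with $\tau_J<\tau$. The coordinates are then independent a posteriori, so this Bayes risk is $\sum_{j\le J}P_j(0)^2\rho(\tau_j)$. Letting $\tau_J\uparrow\tau$, and $\tau_j\to\infty$ for $j<J$, gives $\liminf mR_N^{\rm eq}\ge K$. $\square$

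\end{document}
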